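# On the Finite Termination of Successive Over-Relaxation with a Variable Factor

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a system of $n$ linear equations whose matrix is non-singular and has no zero on its diagonal. After each equation has been divided by its diagonal coefficient, the system takes the form

$$Ax=b,\qquad A=I+L+U, \tag{1.1}$$

with $L$ strictly lower and $U$ strictly upper triangular. The question studied here is which such systems can be solved by successive over-relaxation (SOR) when the relaxation factor is suitably chosen.

For a fixed factor, convergence requires hypotheses on $A$. Ostrowski [10] dealt with positive definite matrices, and there is a corresponding theory for generalized diagonal dominance (see, e.g., [14, 15]). Broyden [3] gave two classes of non-symmetric matrices for which a suitable factor exists: those with positive definite symmetric part, and those which are lower-triangularly dominant.

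If the factor may change at each step, Richardson's iteration needs no such hypothesis. By the Cayley–Hamilton theorem, the reciprocals of the eigenvalues of $A$ make it exact after $n$ steps. This argument is not available for SOR, whose iteration matrices do not commute. Variable factors have been analysed for two-cyclic matrices in red–black order, where the iteration splits into blocks of order two [7, 14]. Fisher and Fuller [6] obtained convergence of a simultaneous iteration for a wide class of matrices by giving each equation its own factor. I know of no published theorem on the exact termination of SOR for general matrices.

In this paper one factor is used for each sweep and the equations are not rearranged. The factors may depend on $A$, and they are not confined to the interval $(0,2)$. The following results are proved.

* With complex factors, fewer than $2n^2$ sweeps give the exact solution of every system (1.1). The same factors serve for all right-hand sides and starting vectors.
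* If $A$ is irreducible with no zero on its first superdiagonal, and the complex factors may also depend on the initial error, then $2n-1$ sweeps suffice. For almost every initial error the least number is exactly $n$.
* Symmetric SOR with finitely many real factors solves every real system (1.1) exactly.
* Ordinary SOR with finitely many real factors solves almost every real system of odd order exactly. In every even order there is an open set of real matrices for which no sequence of real factors gives convergence from all starting vectors.

**2. The SOR Method with a Variable Factor.** A sweep with factor $\omega$ multiplies the error $x-A^{-1}b$ by

$$T_\omega=I-\omega(I+\omega L)^{-1}A=(I+\omega L)^{-1}(I-\omega N),\qquad N=I+U. \tag{2.1}$$

Since $L^n=0$, this is a polynomial in $\omega$ of degree at most $n$.

It is convenient to begin with a more general process. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $T(\omega)$ be an $n\times n$ matrix of rational functions over $\mathbb F$ with $T(0)=I$. A *factor* is an element of $\mathbb F$ which is not a pole of $T$. A sequence of factors is *terminating* if

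$$T(\omega_m)\cdots T(\omega_2)T(\omega_1)=0. \tag{2.2}$$

A subspace of $\mathbb F^n$ is *invariant* if every $T(\omega)$ maps it into itself. A *section* is a non-zero quotient of one invariant subspace by another.

Fix a set $\Omega$ of factors which contains $0$, omits only finitely many elements of $\mathbb F$, and on which $T$ is invertible. The process is called *reversible* if $\Omega$ can be chosen so that $T(\Omega)$ is closed under inversion. In that case it is so chosen.

THEOREM 1. *Suppose that $\mathbb F=\mathbb C$, or that $\mathbb F=\mathbb R$ and the process is reversible. A terminating sequence exists if and only if, on each section, some $T(\omega)$ is singular. When $\mathbb F=\mathbb C$ its length may be taken less than $2n^2$.*

Two lemmas are needed. Let $\Gamma_k$ be the set of products of $k$ members of $T(\Omega)$, and let $\Gamma$ be the union of these sets. They increase with $k$, because $T(0)=I$. The first lemma adapts a standard argument on algebraic groups ([2], §2.2).

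LEMMA 1. *(a) If $\mathbb F=\mathbb C$, then $\Gamma$ is a connected algebraic group. For each point $\xi$ of projective space $\mathbb P^{n-1}$, both $\Gamma_{n-1}\xi$ and $\Gamma_{n-1}^{-1}\xi$ contain dense Zariski-open subsets of the orbit $\Gamma\xi$, and $\Gamma\xi=\Gamma_{2n-2}\xi$.*

*(b) If $\mathbb F=\mathbb R$ and the process is reversible, then $\Gamma$ is a semialgebraic group.*

*Proof.* (a) Each $\Gamma_k$ is the image of $\Omega^k$ under a morphism, so it is irreducible and constructible. The Zariski closures of these sets in $GL_n$ therefore become constant, equal to $G$ say. The set $G$ is closed under multiplication. For $g\in G$, the set $gG$ is a closed subset of $G$ of the same dimension, so $gG=G$. Hence $G$ is a connected algebraic group. For large $k$ the dense constructible sets $\Gamma_k$ and $g\Gamma_k^{-1}$ intersect, which gives $G=\Gamma_{2k}=\Gamma$.

The closures of the sets $\Gamma_k\xi$ are also irreducible and increasing. If two consecutive ones coincide, their common value is preserved by $T(\Omega)$ and is the closure of the orbit. Until then the dimension rises at each step. Thus $\Gamma_{n-1}\xi$ is dense in the orbit, and it is constructible. The same reasoning applies to the inverses. If $\eta\in\Gamma\xi$, the sets $\Gamma_{n-1}\xi$ and $\Gamma_{n-1}^{-1}\eta$ must therefore intersect, and $\eta\in\Gamma_{2n-2}\xi$.

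(b) Reversibility makes $\Gamma$ a group. Its complex Zariski closure $G$ is the group obtained in (a) by allowing complex factors. For large $k$ the product map from $k$ complex factors to $G$ has surjective differential on a non-empty Zariski-open set, and hence at some point of $\Omega^k$. So $\Gamma$ contains an open subset of the group $G(\mathbb R)$ of real points. It is then an open subgroup, that is, a union of some of the finitely many connected components of $G(\mathbb R)$. These components are semialgebraic. ∎

The next lemma uses two published results.

* In characteristic zero, a tensor product of completely reducible finite-dimensional representations of any group is completely reducible (Chevalley [4], p. 88). The same therefore holds for exterior powers.
* A non-empty semialgebraic set $O$ satisfies $\dim(\overline O\setminus O)<\dim O$ ([1], Proposition 2.8.13).

From now on closures refer to the ordinary topology. The compactness of the orbit in the proof below is familiar, over $\mathbb C$, from the theory of algebraic monoids [12].

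LEMMA 2. *Let $\Gamma$ be a semialgebraic group acting irreducibly on $V=\mathbb F^n$. Let $Q$ be a limit of members of $\Gamma$, with range $W$ of dimension $r\geq1$, and let $v\in\Lambda^rV$ be the exterior product of a basis of $W$.*

*(a) The vector $v$ lies in an irreducible $\Gamma$-invariant subspace $E$ of $\Lambda^rV$ on which $\Lambda^rQ$ is not zero.*

*(b) If $R$ is a singular limit of members of $\Gamma$, then $gW\cap\ker R\neq0$ for some $g\in\Gamma$.*

*Proof.* (a) By Chevalley's theorem, $\Lambda^rV$ is a direct sum of irreducible subspaces. The map $\Lambda^rQ$ preserves each of them, being a limit of maps which do so. It is non-zero on one of them, say $E$. Its range is the line through $v$, so $v\in E$.

(b) Identify $r$-dimensional subspaces of $V$ with points of the projective space of $\Lambda^rV$, and let $O$ be the orbit of $W$. It will first be shown that $O$ is compact.

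Choose an orbit $O'$ of least dimension in $\overline O$. The set $\overline{O'}\setminus O'$ is a union of orbits of smaller dimension, so it is empty and $O'$ is compact. The vectors representing points of $O'$ lie in $E$, and they span it since $E$ is irreducible. One of them, $u$, therefore has $(\Lambda^rQ)u\neq0$. If $g_j\to Q$ with $g_j\in\Gamma$, then $g_j[u]\to[v]$. Hence $[v]\in O'$, and $O=O'$.

Suppose now that $R$ is injective on every member of $O$. Take $h_j\to R$ with $h_j\in\Gamma$, and let $W'\in O$. A subsequence of $h_j^{-1}W'$ converges to some $W''\in O$. As $R$ is injective on $W''$, passage to the limit gives $RW''=W'$. Thus all members of $O$ lie in the range of $R$. Their sum is then a non-zero proper invariant subspace, which is impossible. ∎

*Proof of Theorem 1.* A zero product induces zero on each section, so one of its terms is singular there. This proves necessity.

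For sufficiency, assume first that $\mathbb F^n$ has no non-zero proper invariant subspace. Every $T(\omega)$ is a limit of members of $T(\Omega)$. So $\Gamma$ acts irreducibly, and every product of matrices $T(\omega)$ is a limit of members of $\Gamma$.

Choose a singular matrix $R=T(\omega_*)$, and let $Q\neq0$ be any product, with range $W$. By Lemmas 1 and 2, some $g\in\Gamma$ carries a line of $W$ to a line of $\ker R$. Then

$$\operatorname{rank}(RgQ)<\operatorname{rank}Q. \tag{2.3}$$

Starting from $Q=I$, at most $n$ such steps produce zero. In the complex case Lemma 1(a) allows $g$ to be taken in $\Gamma_{2n-2}$, so at most $n(2n-1)$ factors are used.

In general, take a maximal chain of invariant subspaces $0=V_0\subset\cdots\subset V_p=\mathbb F^n$, and put $n_i=\dim V_i/V_{i-1}$. Apply the preceding argument to $V_i/V_{i-1}$, keeping the same set $\Omega$. It gives a product which maps $V_i$ into $V_{i-1}$. Performing these products in the order $i=p,\dots,1$ gives zero. In the complex case the length is at most $\sum n_i(2n_i-1)<2n^2$. ∎

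**3. Complex Factors.** Theorem 1 will now be applied to (2.1). In this section $A$ may be real or complex.

THEOREM 2. *For every non-singular matrix $A$ with unit diagonal, SOR has a terminating sequence of fewer than $2n^2$ complex factors.*

*Proof.* By (2.1),

$$T_\omega=I-\omega A+\omega^2LA-\cdots. \tag{3.1}$$

An invariant subspace is therefore preserved by $A$ and $LA$. Since $A$ is non-singular, it is also preserved by $A^{-1}$, and hence by $L$ and $U$. On any section $U$ is nilpotent, so $T_1=-(I+L)^{-1}U$ is singular there. Theorem 1 applies. ∎

Non-singularity is necessary, since every $T_\omega$ fixes the null vectors of $A$.

For a single initial error the number of sweeps can usually be determined exactly. As is customary, the matrix $A$ is called irreducible if it preserves no non-zero proper coordinate subspace. The coordinate vectors are denoted by $e_1,\dots,e_n$.

THEOREM 3. *Let $A$ be non-singular and irreducible, with unit diagonal and with $a_{i,i+1}\neq0$ for $1\le i<n$. Each initial error is annihilated by at most $2n-1$ sweeps with complex factors depending on that error. For initial errors outside a proper algebraic subset of $\mathbb C^n$, the least possible number of sweeps is $n$.*

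*Proof.* The matrix $U$ has a single Jordan block, so the only non-zero subspaces it preserves are the spans of $e_1,\dots,e_k$. By the proof of Theorem 2 and the irreducibility of $A$, the group $\Gamma$ acts irreducibly.

For $\omega\in\Omega$, the Lie algebra $\mathfrak g$ of $\Gamma$ contains

$$T_\omega^{-1}\frac{dT_\omega}{d\omega}=-\big((1-\omega)I-\omega U\big)^{-1}(I+\omega L)^{-1}A. \tag{3.2}$$

Multiplying by $-(1-\omega)^n$ and letting $\omega\to1$ shows that $\mathfrak g$ contains $U^{n-1}(I+L)^{-1}A$. This matrix has the form $e_1y^T$ with $y\neq0$. Consequently $ge_1y^Tg^{-1}\in\mathfrak g$ for every $g\in\Gamma$.

Let $x\neq0$. By irreducibility the function $g\mapsto y^Tg^{-1}x$ is not identically zero, so it is non-zero on a dense subset of the connected algebraic group $\Gamma$. The subspace $\mathfrak gx$ contains $ge_1$ for these $g$, and by continuity for all $g$. Hence $\mathfrak gx=\mathbb C^n$. Every orbit in the connected set $\mathbb C^n\setminus\{0\}$ is thus open, and there is only one such orbit.

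By Lemma 1(a), any error is carried to a multiple of $e_1$ by $2n-2$ sweeps. An error outside a proper algebraic set is so carried by $n-1$ sweeps. One further sweep annihilates it, since $T_1e_1=0$.

For the lower bound, consider $m$ sweeps in which the factor $1$ occupies exactly $k$ specified positions. The matrix $T_1$ has nullity one and the other $T_\omega$ are invertible. So the kernel of the product has dimension at most $k$, and there are $m-k$ free factors. The errors annihilated by $m$ sweeps therefore form a finite union of constructible sets of dimension at most $m$. For $m<n$ these lie in a proper algebraic set. ∎

**4. Real Factors and Symmetric Sweeps.** A sweep through the equations in reverse order has the error matrix

$$\widetilde T_\omega=(I+\omega U)^{-1}\big((1-\omega)I-\omega L\big).$$

One step of symmetric SOR has the error matrix $S_\omega=\widetilde T_\omega T_\omega$.

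THEOREM 4. *For every real non-singular matrix $A$ with unit diagonal, symmetric SOR has a terminating sequence of real factors.*

*Proof.* For $\omega\neq1$ put $\omega'=\omega/(\omega-1)$. Then $T_\omega^{-1}=\widetilde T_{\omega'}$ and $\widetilde T_\omega^{-1}=T_{\omega'}$, so that $S_\omega^{-1}=S_{\omega'}$. The process is therefore reversible, with $\Omega=\mathbb R\setminus\{1\}$.

Multiplication gives

$$S_\omega=I-\omega(2-\omega)F(\omega)^{-1}A, \tag{4.1}$$

where

$$F(\omega)=(I+\omega L)(I+\omega U)=I+\omega(A-I)+\omega^2LU.$$

An invariant subspace is preserved by the derivative of $S_\omega$ at zero, which is $-2A$. By (4.1) it is then preserved by $F(\omega)$, and hence by $LU$.

On a section of dimension $d$, the determinant of $F(\omega)$ is a polynomial which divides $\det F(\omega)=1$, and so it is constant. Its coefficient of $\omega^{2d}$ is the determinant of $LU$ on the section, which must therefore vanish. Thus $S_1=F(1)^{-1}LU$ is singular on every section, and Theorem 1 applies. ∎

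The same reasoning covers the iteration of Peaceman and Rachford [11], whose finite termination is classical when the two parts of the matrix commute.

COROLLARY. *Let $H$ and $V$ be real symmetric positive definite matrices, not necessarily commuting. The process*

$$T(\tau)=(I+\tau V)^{-1}(I-\tau H)(I+\tau H)^{-1}(I-\tau V)$$

*has a terminating sequence of real parameters, which may be of either sign.*

*Proof.* The process is reversible because $T(-\tau)=T(\tau)^{-1}$. Let $\phi(\tau)$ be its determinant on a section. Since $T'(0)=-2(H+V)$ has negative eigenvalues, $\phi'(0)<0$. Also $\phi(\infty)=1$. So $\phi$ has a finite pole, which is a pole of $T$ and is therefore negative. As $\phi(-\tau)=1/\phi(\tau)$, there is a positive zero. Theorem 1 applies. ∎

**5. Real Factors and Forward Sweeps.** Without reversed sweeps the real case of Theorem 1 is no longer available. The answer then depends on the parity of $n$. The use of a topological obstruction to invariant cones is in the spirit of the theory of matrix semigroups in [13], though no result of that theory is needed.

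THEOREM 5. *Let $n$ be odd. Let $A$ be real, non-singular and irreducible, with unit diagonal and with $a_{i+1,i}\neq0$ for $1\le i<n$. Then SOR has a terminating sequence of real factors.*

*Proof.* Here $L$ has a single Jordan block and preserves only coordinate subspaces. As in Theorem 3, the complex group $\Gamma$ acts irreducibly.

Call a product of matrices $T_\omega$ with real factors a *real product*. Since $T_\omega$ is a polynomial, a subspace of $\mathbb C^n$, or of one of its exterior powers, which is preserved by all real products is preserved by $\Gamma$.

Choose a real product $Q$ of least rank $r$, and suppose that $r>0$. Let $W$, $v$ and $E$ be as in Lemma 2, with $v$ real. Write $(\Lambda^rQ)u=w(u)v$, where $w$ is a real linear functional which is non-zero on $E$. For every real product $g$ the matrix $QgQ$ still has rank $r$, so

$$w\big((\Lambda^rg)v\big)\neq0. \tag{5.1}$$

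The degree of $\Lambda^rT_\omega$ is found as follows. Let $X$ be an $n\times r$ matrix of rank $r$, and let $J$ be a set of $r$ indices. Since $\det(I+\omega L)=1$, Cramer's rule shows that the minor of $T_\omega X$ in the rows $J$ is the determinant of $I+\omega L$ with its columns $J$ replaced by $(I-\omega N)X$. This has degree at most $n$. Its coefficient of $\omega^n$ is the determinant of $L$ with its columns $J$ replaced by $-NX$.

This coefficient is non-zero for some $J$ exactly when the columns of $NX$ and of $L$ together span $\mathbb C^n$. The range of $L$ consists of all vectors with first component zero, and $N$ has the same first row as $A$. So if $C$ is the coefficient of $\omega^n$ in $\Lambda^rT_\omega$, and $X_1,\dots,X_r$ are the columns of $X$, then

$$C(X_1\wedge\cdots\wedge X_r)\neq0\quad\text{whenever}\quad e_1^TAX\neq0. \tag{5.2}$$

By irreducibility there is a real product $g_1$ such that $e_1^TA$ does not vanish on $g_1W$. The vector $u=C(\Lambda^rg_1)v$ is non-zero by (5.2). It lies in $E$, because $E$ is preserved by each coefficient of $\Lambda^rT_\omega$. Since $E$ is irreducible, there is a real product $g_2$ with $w((\Lambda^rg_2)u)\neq0$.

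It follows that $w\big(\Lambda^r(g_2T_\omega g_1)v\big)$ is a real polynomial in $\omega$ of degree exactly $n$. As $n$ is odd it has a real zero, contrary to (5.1). Hence $r=0$. ∎

The hypotheses on $A$ hold for almost every real matrix with unit diagonal. In even order, by contrast, failure occurs on an open set.

THEOREM 6. *For every even $n$ there is a non-empty open set of real non-singular matrices with unit diagonal, and a non-empty open set of initial errors, for which the SOR errors stay bounded away from zero under every sequence of real factors.*

*Proof.* For a real matrix $B$ with strictly lower triangular part $L_B$, put

$$R_B(t)=I-t(I+tL_B)^{-1}B.$$

This is the effect of replacing $x_i$ by $x_i-t(Bx)_i$ for $i=1,\dots,n$ in turn. If $B=\delta A$ with $\delta>0$, then $R_B(t)=T_{\delta t}$. A cone preserved by every $R_B(t)$ will be constructed, together with a function on it which no $R_B(t)$ decreases.

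*The cone.* Let $B_0=e_1e_n^T+e_ne_1^T$. It has simple eigenvalues $1$ and $-1$, with left eigenvectors

$$p_0(x)=x_n+x_1,\qquad q_0(x)=x_n-x_1.$$

For $B$ near $B_0$, let $\lambda_+$, $\lambda_-$, $p$ and $q$ be the corresponding eigenvalues and left eigenvectors, chosen continuously. Let $\Pi$ be the spectral projection for the remaining eigenvalues. Define $K_B$ to be the set of $x$ such that $p(x)\geq0$, $q(x)\geq0$ and

$$\|\Pi e^{sB}x\|\leq e^{\lambda_+s}p(x)+e^{\lambda_-s}q(x)\quad\text{for all real }s. \tag{5.3}$$

On $K_B$ put

$$\Phi_B=p^\alpha q^{1-\alpha},\qquad\text{where}\quad \alpha\lambda_++(1-\alpha)\lambda_-=0.$$

Then $K_B$ is a closed convex cone, and $\Phi_B$ is concave and homogeneous of degree one. Both are invariant under every $e^{sB}$.

For $B_0$, the projection $\Pi_0$ retains the components $2,\dots,n-1$. Condition (5.3) becomes $\|\Pi_0x\|^2\leq4p_0q_0$, and $\Phi_0=\sqrt{p_0q_0}$. Call $y$ *interior* if $p_0(y)>0$, $q_0(y)>0$ and $\|\Pi_0y\|^2<4p_0(y)q_0(y)$. The following fact will be used.

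(F) If $B_j\to B_0$ and $y_j\to y$, with $y$ interior, then $y_j\in K_{B_j}$ for all large $j$.

Indeed, the left side of (5.3) is at most $e^{\eta_j|s|}\|\Pi y_j\|$, where $\eta_j=\|B_j\Pi\|\to0$. For large $j$ the right side is at least $ce^{|s|/2}$, with $c>0$ fixed. This settles all $s$ outside a fixed bounded interval. On that interval both sides converge uniformly, and the limiting inequality is strict.

*The matrices.* For $0<\epsilon\leq1$, let $B_\epsilon$ be $B_0$ with $\epsilon$ added to each entry of the first subdiagonal. Its sweep is

$$x_1'=x_1-tx_n,\qquad x_i'=x_i-\epsilon tx_{i-1}'\ \ (1<i<n),\qquad x_n'=x_n-tx_1'-\epsilon tx_{n-1}'.$$

Because $n$ is even, the $(n,n)$ entry of $R_{B_\epsilon}(t)$ is the positive polynomial

$$\nu_\epsilon(t)=1+t^2+\epsilon^{n-1}t^n.$$

For $|t|\geq1$, every other entry has modulus at most

$$2|t|\max(1,|\epsilon t|)^{n-2}\leq2|t|^{-1/(n-1)}\nu_\epsilon(t). \tag{5.4}$$

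The inequality in (5.4) is immediate when $|\epsilon t|\le1$. Otherwise it follows from $|t|^{1/(n-1)}|\epsilon t|^{n-2}\leq\max(|t|,|\epsilon t|^{n-1})$.

Now $R_B(t)$ has degree at most $n$, and its coefficients are continuous in $B$. So $B_\epsilon$ has an open neighbourhood $\mathcal U_\epsilon$ in which

$$\|B-B_\epsilon\|<\epsilon,\qquad \|R_B(t)-R_{B_\epsilon}(t)\|\leq\epsilon\,\nu_\epsilon(t)\quad\text{for all real }t. \tag{5.5}$$

*Invariance.* It will be shown that, if $\epsilon$ is small enough, then for all $B\in\mathcal U_\epsilon$, all $x\in K_B$ and all real $t$,

$$R_B(t)x\in K_B,\qquad \Phi_B(R_B(t)x)\geq\Phi_B(x). \tag{5.6}$$

Otherwise (5.6) fails for sequences $\epsilon_j\to0$, $B_j\in\mathcal U_{\epsilon_j}$, $t_j\neq0$ and unit vectors $x^{(j)}\in K_{B_j}$. Pass to a subsequence on which $x^{(j)}\to x$ and $t_j\to t\in[-\infty,\infty]$. Then $x$ is a unit vector of $K_{B_0}$, so $x_n>0$. Also $\Phi_{B_j}(x^{(j)})\to\Phi_0(x)$. There are three cases.

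(a) *$t$ is finite and non-zero.* The matrix $R_{B_0}(t)$ leaves $\Pi_0x$ unchanged, and it acts on the pair $(p_0,q_0)$ by

$$\begin{bmatrix}1-t+t^2/2&t^2/2\\ t^2/2&1+t+t^2/2\end{bmatrix}.$$

All four entries are positive, and the product of the diagonal entries is $1+t^4/4$. So $p_0q_0$ strictly increases, and $R_{B_0}(t)x$ is interior. By (F) and continuity, (5.6) holds for large $j$.

(b) *$t$ is infinite.* By (5.4) and (5.5), the vectors $R_{B_j}(t_j)x^{(j)}/\nu_{\epsilon_j}(t_j)$ tend to the interior vector $x_ne_n$. Since $\nu_{\epsilon_j}(t_j)\to+\infty$, (5.6) again holds for large $j$.

(c) *$t=0$.* Taylor expansion gives $e^{t_jB_j}R_{B_j}(t_j)=I+t_j^2D_j$, where

$$D_j\to L_{B_0}B_0-\tfrac12B_0^2=\tfrac12\left(e_ne_n^T-e_1e_1^T\right).$$

Put $y_j=(\tfrac12I+D_j)x^{(j)}$. Then $y_j\to y=x_ne_n+\tfrac12\Pi_0x$. Since $\tfrac12\|\Pi_0x\|\leq\Phi_0(x)\leq x_n$, the vector $y$ is interior and $\Phi_0(y)=x_n>\tfrac12\Phi_0(x)$. For large $j$, therefore, $y_j\in K_{B_j}$ and $\Phi_{B_j}(y_j)\geq\tfrac12\Phi_{B_j}(x^{(j)})$. But

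$$e^{t_jB_j}R_{B_j}(t_j)x^{(j)}=\left(1-\tfrac12t_j^2\right)x^{(j)}+t_j^2y_j.$$

The convexity of the cone, the concavity and homogeneity of $\Phi_{B_j}$, and their invariance under $e^{-t_jB_j}$ give (5.6) once more.

Each case is contradictory, so (5.6) is established.

By (F), $\epsilon$ may also be taken so small that a fixed small ball about $e_n$ lies in $K_B$ for every $B\in\mathcal U_\epsilon$, with $\Phi_B>0$ on that ball. Now $\Phi_B(x)$ is at most a constant multiple of $\|x\|$. So by (5.6) an error which starts in this ball stays bounded away from zero.

Finally, choose $\delta>0$ with $B_\epsilon+\delta I\in\mathcal U_\epsilon$. The matrices $A$ with unit diagonal and $\delta A\in\mathcal U_\epsilon$ form a non-empty open subset of the matrices with unit diagonal. Its non-singular members form the required set. ∎

**6. Conclusions.** Criteria such as positive definiteness and triangular dominance reflect the restrictions placed on the factor. For a matrix with non-zero diagonal, singularity is the only obstacle to exact solution by SOR with variable complex factors. For a real matrix the same is true of symmetric SOR with variable real factors. Since the product (2.2) is continuous, sufficiently accurate approximations to a terminating sequence still give convergence when they are repeated cyclically.

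An example shows both termination and the effect of parity. Suppose that the off-diagonal entries of $A$ vanish except on the first subdiagonal and in position $(1,n)$. After a sweep with factor $1$, the error $x$ satisfies $Ax=(\det A)x_1e_1$. A sweep with factor $\omega$ then multiplies $x_n$ by $1-\omega^n\det A$. If this is zero, another sweep with factor $1$ removes the whole error. Thus

$$1,\ \omega,\ 1\quad\text{is terminating when}\quad\omega^n\det A=1. \tag{6.1}$$

For odd $n$ a real root always exists. This is so even when $\det A<0$, in which case no fixed real factor gives convergence: $\det(I-T_\omega)<0$ for $\omega>0$, and $|\det T_\omega|\geq1$ for $\omega\leq0$. The two matrices used as examples in [3],

$$\begin{bmatrix}1&-2\\3&1\end{bmatrix},\qquad\begin{bmatrix}1&\tfrac13\\2&1\end{bmatrix},$$

are solved exactly by (6.1), with $\omega=1/\sqrt7$ and $\omega=\sqrt3$ respectively.

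The general results are existence theorems. They give no economical way of computing the factors and no bound on the intermediate errors. No polynomial bound has been proved for the lengths of the real sequences. In the complex case at least $n$ sweeps are needed when $U$ has rank $n-1$, and the best general bound between $n$ and $2n^2$ remains undetermined. For a single initial error, the counts in Theorem 3 may be compared with the $n$ steps of conjugate gradients [8] and of minimal residual methods [9], and with the $2n$ steps of Broyden's secant method [5]. Those methods, however, compute their own coefficients as they proceed.

---

1. J. Bochnak, M. Coste & M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
2. A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, New York, 1991.
3. C. G. Broyden, "On convergence criteria for the method of successive over-relaxation," *Math. Comp.* v. 18, 1964, p. 136.
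4. C. Chevalley, *Théorie des groupes de Lie*, v. III, Hermann, Paris, 1955.
5. D. M. Gay, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.* v. 16, 1979, p. 623.
6. M. E. Fisher & A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.* v. 54, 1958, p. 417.
7. G. H. Golub & R. S. Varga, "Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods," *Numer. Math.* v. 3, 1961, p. 147.
8. M. R. Hestenes & E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards* v. 49, 1952, p. 409.
9. Y. Saad & M. H. Schultz, "GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems," *SIAM J. Sci. Statist. Comput.* v. 7, 1986, p. 856.
10. A. M. Ostrowski, "On the linear iteration procedures for symmetric matrices," *Rend. Mat. e Appl.*, 1954, p. 140.
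11. D. W. Peaceman & H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *J. Soc. Indust. Appl. Math.* v. 3, 1955, p. 28.
12. M. S. Putcha, *Linear Algebraic Monoids*, Cambridge University Press, 1988.
13. L. A. B. San Martin & P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum* v. 50, 1995, p. 59.
14. D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
15. C. Zhang, D. Ye, C. Zhong & S. Luo, "Convergence on Gauss-Seidel iterative methods for linear systems with general H-matrices," arXiv:1410.3196, 2014.
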